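\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\nmu}{\bar{\boldsymbol{\mu}}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\intr}{int}

\begin{document}
\title{Stability in Broadcast Queueing Systems:\\
A Counterexample and a Short Proof\\ of a Corrected Theorem}
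\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Zhou and Wunder states that a weighted sum rate scheduler is
throughput-optimal if, at large backlog, its normalized weights vary slowly
and vanish on bounded queues. We show that the theorem is false for every
number $M\ge2$ of users, so that it has no proof at full strength. We give
short proofs of two corrected statements, for bounded i.i.d.\ arrivals and
i.i.d.\ channels with bounded rates. If the weights are also asymptotically
a gradient, up to a slowly varying factor bounded away from zero, the system
is strongly stable in the whole interior of the ergodic rate region. Without
this hypothesis it is strongly stable in the interior of the time-sharing
simplex, and hence of the rate region scaled by $1/M$. The factor $1/M$ is
best possible. In both cases positive recurrence follows if the empty state
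is uniformly reachable from bounded sets. Applications include maximum weight
scheduling and the exponential rule.
\end{abstract}

\section{Introduction}

A base station that serves several users over a fading channel must decide in
each slot how to divide its rate among their queues. Many schedulers do this
by maximizing a weighted sum of the rates, with weights computed from the
backlog. Such a scheduler is \emph{throughput-optimal} if it stabilizes every
arrival rate vector in the interior of the ergodic rate region. Well-known
examples are Maximum Weight Matching (MWM) \cite{TE}, its extension by
Eryilmaz, Srikant and Perkins \cite{ESP}, the exponential rule \cite{SS}, and
Queue Proportional Scheduling (QPS) \cite{SNC}.

Zhou and Wunder \cite[Theorem~1]{ZW} proposed a common explanation. They
assert that a scheduler is throughput-optimal as soon as its normalized
weights have two properties at large backlog:
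\begin{enumerate}
\item a bounded change of the queues hardly changes the weights;
\item a bounded queue receives hardly any weight.
\end{enumerate}
Their argument first treats weights that form a gradient field. Its second and
harder part seeks to approximate general weights by integrable ones. The same
argument is used for a network model in \cite[Theorem~4.1]{WZK}, and that
result is quoted in \cite{KW}. We know of no earlier correction. Only the
broadcast model is considered here.

The aim of this work was a simpler proof of the theorem. That aim cannot be
met, because the theorem is false. We prove the following instead.
\begin{itemize}
\item With a third condition, asymptotic integrability of the weights, strong
stability holds in the whole interior of the rate region
(Theorem~\ref{th:main}).
\item With no added condition, strong stability holds for the arrival rates
that lie strictly inside the time-sharing simplex (Theorem~\ref{th:tdma}).
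\item For every $M\ge2$ there are systems that satisfy 1) and 2) and are
transient at arrival rates which are inside the rate region and arbitrarily
close to that simplex (Theorem~\ref{th:counter}).
\end{itemize}
Positive recurrence in the first two results uses the reachability assumption
(R) of Section~\ref{sec:model}. For integer-valued queues this is the
irreducibility already assumed in \cite{ZW}.

The main contribution is Theorem~\ref{th:counter}. The drift computation
behind Theorem~\ref{th:main} is a familiar one. It appears in
\cite[Lemma~1]{ZW}, and the closest other work is that of Meyn \cite{Meyn} and
Leonardi \cite{Leo} on weights that are exact gradients. We allow approximate
gradients and require no second derivatives. The passage from drift to
moments combines a supermartingale from the theory of passage times
\cite{AIM} with a last-visit decomposition, as in \cite{PR}.
Theorem~\ref{th:tdma} is in the spirit of the guarantees for maximal
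scheduling \cite{CKLS}. Loss of throughput by alternating between individually
efficient schedules is known from longest-queue-first scheduling \cite{DW}.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:cond} states the
corrected theorems and Section~\ref{sec:counter} the counterexamples.
Section~\ref{sec:appl} treats particular schedulers, and
Section~\ref{sec:concl} concludes. The three theorems are proved in the
Appendix.

\textbf{Notations}: Vectors are bold, $\ee_i$ is the $i$-th unit vector, and
$\one$ is the all-ones vector. We write $\|\cdot\|$ for the $l_1$-norm and
$\I\{\cdot\}$ for an indicator. In statements about a queue state $\q$, the
symbols $o(\cdot)$ and $O(\cdot)$ refer to $\|\q\|\to\infty$. They are uniform
over displacements $\dd$ in any fixed bounded set, subject to
$\q+\dd\in\R_+^M$.

\section{System Model}\label{sec:model}

\subsection{Physical layer}

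We use the model of \cite{ZW}. There are $M$ users. In slot $n$ the channel
state $\h(n)$ determines a set $\cC(\h(n))\subset[0,C_r]^M$ of achievable rate
vectors. This set may be finite, and weighted sums are assumed to attain their
maximum on it. For $\bmu\in\R_+^M$ put
\[
H(\bmu):=\E\Big\{\max_{\rr\in\cC(\h(n))}\bmu^T\rr\Big\}.
\]
The ergodic rate region is
\[
\cC:=\{\rr\in\R_+^M:\ \bmu^T\rr\le H(\bmu)\ \text{for all }\bmu\in\R_+^M\}.
\]
We assume that it has an interior point. The single-user rates
$R_i:=H(\ee_i)$ are then positive.

\subsection{Medium Access Control (MAC) layer}

The arrivals $\av(n)\in[0,C_a]^M$ have mean $\brho$, and the pairs
$(\h(n),\av(n))$ are i.i.d. From a fixed initial state the queues evolve as
\begin{align*}
\q(n+1)&=[\q(n)+\av(n)-\rr(n)]^+\\
&=\q(n)+\av(n)-\rr(n)+\z(n).
\end{align*}
The unused service $\z(n)$ satisfies
\begin{equation}\label{eq:z}
0\le z_i(n)\le r_i(n)\,\I\{q_i(n)<C_r\}.
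\end{equation}
A weight function $\bmu:\R_+^M\to\R_+^M\setminus\{\zero\}$ defines the policy
\begin{equation}\label{eq:policy}
\rr(n)\in\underset{\rr\in\cC(\h(n))}{\arg\max}\ \bmu(\q(n))^T\rr .
\end{equation}
All functions are measurable and ties are broken by a fixed rule, so $\q(n)$
is a Markov chain. If a formula below gives $\bmu(\zero)=\zero$ or leaves it
undefined, we set $\bmu(\zero)=\one$. The policy depends only on the
normalized weights $\nmu:=\bmu/\|\bmu\|$, and
\begin{equation}\label{eq:H}
\nmu(\q)^T\,\E\{\rr(n)\mid\q(n)=\q\}=H(\nmu(\q)).
\end{equation}

\subsection{Stability}

\begin{definition}
Let $f:\R_+^M\to\R_+$ have compact sublevel sets. The system is
\emph{$f$-stable} if $\limsup_n\E f(\q(n))<\infty$ for every initial state. It
is \emph{strongly stable} if this holds for $f(\q)=\|\q\|$.
\end{definition}

The chain is \emph{positive recurrent} if it is recurrent and has an invariant
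probability measure. To deduce this from a drift inequality, one needs control
of the chain on bounded sets. We use the following assumption, and use it for
positive recurrence only.

\smallskip\noindent
(R) For each $B$ there are $m$ and $\delta>0$ such that
$\sum_{n=1}^m\Pr\{\q(n)=\zero\}\ge\delta$ for all initial states of norm at
most $B$.
\smallskip

On the state space $\Z_+^M$, (R) just says that $\zero$ can be reached from
every state. This is the $\delta_0$-irreducibility of \cite{ZW}. On $\R_+^M$
it is a uniform version of that assumption.

\section{Stability Conditions}\label{sec:cond}

The two conditions of \cite{ZW} are the following.
\begin{enumerate}
\item $\nmu(\q+\dd)=\nmu(\q)+o(1)$ for bounded $\dd$.
\item For every $i$ and every $L>0$, $\bar\mu_i(\q)=o(1)$ on the set
$\{q_i<L\}$.
\end{enumerate}
Theorem~1 of \cite{ZW} claims that they imply positive recurrence, and
$f$-stability for some $f$, whenever $\brho\in\intr\cC$. We add a third
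condition.
\begin{enumerate}
\setcounter{enumi}{2}
\item There are functions $F,g:\R_+^M\to\R_+$, with $F$ continuous, such that
outside a bounded set $F$ is locally Lipschitz, $g$ is bounded away from zero,
and
\begin{align*}
\nabla F(\q)&=g(\q)\big(\nmu(\q)+o(1)\big)&&\text{a.e.},\\
g(\q+\dd)&=g(\q)\big(1+o(1)\big)&&\text{for bounded }\dd.
\end{align*}
\end{enumerate}
Thus $F$ is a potential and $g$ an integrating factor. The integrable weights
of \cite[Lemma~1]{ZW} satisfy 3) with $g=1$ and no error term.

\begin{theorem}\label{th:main}
Let the weights satisfy Conditions 1), 2) and 3), and let
$\brho\in\intr\cC$. Then $\sup_n\E F(\q(n))<\infty$ for every initial state,
and the system is strongly stable. If (R) holds, it is positive recurrent.
\end{theorem}

\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

If no hypothesis is added, a smaller set of arrival rates is still stabilized.

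\begin{theorem}\label{th:tdma}
Let the weights satisfy Condition 2), and let
\begin{equation}\label{eq:tdma}
\sum_{i=1}^M\rho_i/R_i<1 .
\end{equation}
Then the system is strongly stable. If (R) holds, it is positive recurrent.
\end{theorem}

\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Every $\brho\in\frac1M\intr\cC$ satisfies \eqref{eq:tdma}, because
$M\rho_i<R_i$ for all $i$. If $\cC$ is the time-sharing simplex
$\{\rr\in\R_+^M:\sum_ir_i/R_i\le1\}$, as it is for $M=1$, then
\eqref{eq:tdma} covers all of $\intr\cC$.

\section{Insufficiency of the First Two Conditions}\label{sec:counter}

Consider a channel on which serving all users together gives a larger sum rate
than serving one of them. A scheduler that serves the users one at a time may
then let the total backlog grow. But a growing backlog can be read as a clock.
Weights that depend on this clock can favor the users in turn, and so keep the
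scheduler in its inefficient pattern. Condition~1) holds if the turns become
longer and the changeovers more gradual. Condition~2) does not interfere,
since all queues grow together.

\begin{theorem}\label{th:counter}
Let the channel be constant, with rate set
$\{K\ee_1,\dots,K\ee_M,\,c\one\}$, where either
\begin{itemize}
\item[(a)] $M=3$, $K=5$ and $c=2$, or
\item[(b)] $M\ge2$ and $K\ge3$ are integers and $c=K-1$.
\end{itemize}
Let the arrival vector have support exactly $\{0,\dots,K+1\}^M$ and mean
$\rho\one$, where $K/M<\rho<c$. Then $\rho\one\in\intr\cC$, and there are
weights satisfying Conditions 1) and 2) for which the chain on $\Z_+^M$ is
irreducible and
\[
\|\q(n)\|\to\infty\quad\text{almost surely}
\]
from every initial state. The chain is therefore transient, and it is not
$f$-stable for any $f$. In case (a) the weights even satisfy
$\nmu(\q+\dd)=\nmu(\q)+O(1/\|\q\|)$ for bounded $\dd$.
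\end{theorem}

\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

Independent binomial arrivals meet the assumptions. The smallest instance has
two users, the rate vectors $(3,0)$, $(0,3)$ and $(2,2)$, and
$\mathrm{Bin}(4,7/16)$ arrivals at each queue.

Case (a) has the shorter proof and already refutes \cite[Theorem~1]{ZW}. It
also shows that it would not help to require the weights to vary as slowly as
those of MWM. Case (b) shows that Theorem~\ref{th:tdma} is sharp for each
$M\ge2$, even when Condition~1) is assumed. There $R_i=K$, and $\rho$ can be
arbitrarily close to $K/M$, so the constant $1$ in \eqref{eq:tdma} cannot be
raised. Moreover $[0,K-1]^M\subset\cC$, so letting $K\to\infty$ shows that the
factor $1/M$ cannot be raised.

The step that fails in \cite{ZW} is Lemma~2. Together with the slow variation
of the integrating factor, which is used right after it, that lemma amounts to
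the claim that 1) and 2) imply 3). Its grid construction relies on a
monotonicity of the weights that does not follow from 2). It also applies 1)
across cells whose size is not shown to be bounded. Theorems~\ref{th:main} and
\ref{th:counter} together show that the implication itself is false.

\section{Applications}\label{sec:appl}

Each policy in this section is shown to be strongly stable for all
$\brho\in\intr\cC$, and positive recurrent under (R). We make no claim about
Idle State Prediction Scheduling, which is also discussed in \cite{ZW}.

\subsection{MWM and Separable Weights}

Following \cite{ESP}, let $\mu_i=\mu_i(q_i)$ be continuous, nondecreasing and
unbounded, with $\mu_i(t+u)/\mu_i(t)\to1$ as $t\to\infty$ for each fixed $u$.
MWM is the case $\mu_i(t)=t$. Take
\[
F(\q)=\sum_i\int_0^{q_i}\mu_i(t)\,dt,\qquad g(\q)=\sum_i\mu_i(q_i).
\]
Then $\nabla F=g\nmu$. Since $g\to\infty$, Condition~2) holds. For any
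$\epsilon>0$ and bounded $\dd$, the difference
$|\mu_i(q_i+d_i)-\mu_i(q_i)|$ is at most $\epsilon\mu_i(q_i)$ plus a constant.
Hence $\bmu(\q+\dd)-\bmu(\q)=o(g(\q))$, which gives 1) and 3).

\subsection{Exponential Rule}

The rule of \cite{SS} has $\mu_i=\gamma_ie^{u_i}$, where
\[
u_i=\frac{\alpha_iq_i}{T},\qquad
T=\beta+\Big(\frac1M\sum_j\alpha_jq_j\Big)^{\eta},
\]
with $\alpha_i,\gamma_i,\beta>0$ and $0<\eta<1$. We have
$\nabla u_i=O(\|\q\|^{-\eta})$, which gives 1). Also $\max_ju_j\to\infty$,
while $u_i\to0$ if $q_i$ is bounded. This gives 2).

Scale the $\gamma_i$ so that the numbers $c_i=\gamma_i/\alpha_i$ sum to one,
and put
\[
F=T\log\sum_jc_je^{u_j},\qquad p_i=\frac{c_ie^{u_i}}{\sum_jc_je^{u_j}} .
\]
Then $F\ge0$ and
\[
\frac{\partial F}{\partial q_i}
=\alpha_ip_i-\frac{\partial T}{\partial q_i}\sum_jp_j\log\frac{p_j}{c_j}.
\]
The sum is bounded and $\nabla T=o(1)$. Further, $\alpha_ip_i=g\bar\mu_i$ with
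$g=\sum_j\alpha_jp_j\ge\min_j\alpha_j$, and $\nabla g=o(1)$. So 3) holds.

\subsection{Two Users with Scale-Invariant Weights}

In this case the claim of \cite{ZW} survives, because 1) and 2) do imply 3).
Let $\nmu(\q)=(m(t),1-m(t))$ with $t=q_1/\|\q\|$. Condition~1) forces $m$ to
be continuous, and Condition~2) forces $m(0)=0$ and $m(1)=1$. Hence
$p(t)=tm(t)+(1-t)(1-m(t))$ is continuous and positive on $[0,1]$. Put
\[
F(\q)=\|\q\|\,\phi(t),\qquad \phi(t)=\exp\int_0^t\frac{2m(u)-1}{p(u)}\,du .
\]
Differentiation gives $\nabla F=g\nmu$ with $g=\phi(t)/p(t)$. As $g$ is a
positive continuous function of $t\in[0,1]$, Condition~3) holds.

\subsection{QPS on a Smooth Rate Region}

Let $F(\q)=\min\{t\ge0:\q\in t\cC\}$, and assume that $F$ is continuously
differentiable on $\R_+^M\setminus\{\zero\}$. QPS \cite{SNC} chooses rates
with conditional mean $\q/F(\q)$. Here we apply Lemma~\ref{lem:drift} of the
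Appendix directly.

Since $\nabla F$ is continuous and homogeneous of degree zero, the one-slot
increment of $F$ is $\nabla F(\q)^T(\av-\rr+\z)+o(1)$. Convexity and
homogeneity give $\nabla F(\q)^T\q=F(\q)$ and
$\nabla F(\q)^T\brho\le F(\brho)<1$. By \eqref{eq:z},
$\E z_i\le C_r/F(\q)=o(1)$. The mean increment is thus at most
$F(\brho)-1+o(1)$, and the lemma applies to $F+1$ with $g=1$.

\section{Conclusions}\label{sec:concl}

For two or more users, slowly varying weights that vanish on bounded queues
need not be throughput-optimal. In the worst case they guarantee only the
fraction $1/M$ of the rate region. Asymptotic integrability restores stability
in the whole interior, and an explicit potential is available for several
standard schedulers. We do not claim that this condition is necessary.

\section{Appendix}

\subsection{Proof of Theorem \ref{th:main}}

For a function $F$, let $D$ denote the increment $F(\q(1))-F(\q(0))$ when
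$\q(0)=\q$. The following lemma holds for any stationary policy.

\begin{lemma}\label{lem:drift}
Let $F,g:\R_+^M\to[1,\infty)$, with $F$ bounded on bounded sets and $g=o(F)$.
Suppose that there are $\theta,C>0$ such that, for all large $\|\q\|$,
\[
|D|\le Cg(\q),\qquad \E D\le-\theta g(\q).
\]
Then $\sup_n\E F(\q(n))<\infty$ for every initial state. If (R) holds, the
chain is positive recurrent.
\end{lemma}

\begin{IEEEproof}
Put $D'=D+\theta/2$ and $C'=C+\theta/2$, so that $\E D'\le-\theta g/2$ and
$|D'|\le C'g$. For any number $X\ge F(\q)$,
\[
\frac{\E(X+D')^3-X^3}{gX^2}
\le-\frac{3\theta}2+3C'^2\frac gX+C'^3\frac{g^2}{X^2}.
\]
As $g=o(F)$, the right side is negative outside a large ball
$\cB=\{\|\q\|\le B\}$. Hence $(F(\q(m))+m\theta/2)^3$ is a supermartingale up
to the time $\sigma=\inf\{m\ge0:\q(m)\in\cB\}$. Since $F\ge1$, it follows that
\begin{equation}\label{eq:tail}
\E\big\{F(\q(m))\,\I\{\sigma>m\}\big\}
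\le\frac{F(\q(0))^3}{(1+m\theta/2)^2}.
\end{equation}
Let $b$ bound $F$ on $\cB$ and on all states reachable from $\cB$ in one slot.
At time $n$, the chain is in $\cB$, or has never visited $\cB$, or visited it
last at some time $t<n$. In the third case apply \eqref{eq:tail} from time
$t+1$, using the Markov property. Summing over the cases and over $t$ gives
\[
\E F(\q(n))\le b+F(\q(0))^3+\sum_{m\ge0}\frac{b^3}{(1+m\theta/2)^2}.
\]

Under (R) the chain is $\delta_0$-irreducible and $\cB$ is a petite set.
Foster's criterion \cite[Theorem~11.3.4]{MT} states that such a chain is
positive Harris recurrent if some finite $V\ge0$, bounded on $\cB$, has drift
at most $-1$ outside $\cB$ and drift bounded above on $\cB$. Take
$V=F/\theta$.
\end{IEEEproof}

We now prove the theorem. After scaling $F$ and $g$, adding $1$ to $F$, and
changing $g$ on a bounded set, we may assume $F,g\ge1$. By 1) and 3), the
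gradient of $F$ equals $g(\q)(\nmu(\q)+o(1))$ almost everywhere within any
fixed distance of $\q$. As $F$ is locally Lipschitz there, for bounded $\dd$
we get
\begin{equation}\label{eq:incr}
F(\q+\dd)-F(\q)=g(\q)\big(\nmu(\q)^T\dd+o(1)\big).
\end{equation}
We use this identity twice.

First fix $L>0$ and take $d_i=-\min(q_i,L)$. Condition~2) gives
$\nmu(\q)^T\dd=-L+o(1)$, so
\[
F(\q)=F([\q-L\one]^+)+g(\q)(L+o(1)).
\]
Since $L$ is arbitrary, $g=o(F)$. With $L=1$ we also get
$F(\q)\ge F([\q-\one]^+)+1/2$ for large $\|\q\|$. Iterating this yields
\begin{equation}\label{eq:growth}
F(\q)\ge\tfrac12\max_iq_i-\text{const}.
\end{equation}

Next take $\dd=\av-\rr+\z$, the actual displacement in one slot. It is
bounded, so $|D|\le Cg(\q)$. By \eqref{eq:z} and Condition~2),
$\nmu(\q)^T\z=o(1)$. Choose $\Gamma>0$ with $\brho+\Gamma\one\in\cC$. Then
\eqref{eq:H} and \eqref{eq:incr} give
\[
\frac{\E D}{g(\q)}=\nmu(\q)^T\brho-H(\nmu(\q))+o(1)\le-\Gamma+o(1).
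\]
Lemma~\ref{lem:drift} applies with $\theta=\Gamma/2$, and \eqref{eq:growth}
gives strong stability. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:tdma}}

Take $F(\q)=1+\sum_iq_i/R_i$ and $g=1$. Fix $\q$, and write $H=H(\nmu(\q))$
and $I=\{i:q_i\ge C_r\}$. The definition of $H$ gives $H\ge\bar\mu_iR_i$ for
every $i$. In particular $H\ge\min_iR_i/M$. By \eqref{eq:z}, \eqref{eq:H} and
Condition~2),
\begin{align*}
\sum_i\frac{\E\{r_i-z_i\}}{R_i}
&\ge\sum_{i\in I}\frac{\E r_i}{R_i}
\ge\frac1H\sum_{i\in I}\bar\mu_i\,\E r_i\\
&=1-\frac1H\sum_{i\notin I}\bar\mu_i\,\E r_i=1-o(1).
\end{align*}
Thus $D$ is bounded and $\E D\le\sum_i\rho_i/R_i-1+o(1)$. Now apply
Lemma~\ref{lem:drift}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:counter}}

Since $[0,c]^M\subset\cC$, we have $\rho\one\in\intr\cC$. Write $\rr(\q)$ for
the rate vector chosen in state $\q$. For $\x\in\R^M$ let
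$s=s(\x)=\sum_ix_i$, and put
\begin{gather*}
v:=M\rho-K>0,\\
\cK:=\Big\{\x\in\Z^M:\ \min_ix_i\ge\max\Big(K,\frac{s(\x)}{2M}\Big)\Big\}.
\end{gather*}
The next lemma allows us to ignore the policy outside $\cK$.

\begin{lemma}\label{lem:free}
Suppose that, for $\q\ne\zero$, $\mu_i(\q)>0$ if and only if $q_i>0$. Let
$\tilde\rr$ map $\Z^M$ to the rate set and agree with $\rr$ on $\cK$. Define
an auxiliary chain on $\Z^M$ by $\x(0)=\zero$ and
\[
\x(n+1)=\x(n)+\av(n)-\tilde\rr(\x(n)).
\]
If almost surely $\x(n)\in\cK$ for all large $n$, then the chain $\q(n)$ is
irreducible and transient on $\Z_+^M$.
\end{lemma}

\begin{IEEEproof}
In a state $\q\ne\zero$ the policy serves some nonempty queue, so the arrival
$\av=\zero$ lowers $\|\q\|$. In any state, the arrival $\av=\rr(\q)+\ee_i$
leads to $\q+\ee_i$. These arrivals have positive probability, which proves
irreducibility.

By countability there are $n_0$ and $\x^*$ such that, with positive
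probability, $\x(n_0)=\x^*$ and $\x(n)\in\cK$ for all $n\ge n_0$. No service
is unused in $\cK$, so the two chains have the same transitions there. Started
at $\x^*$, the queueing chain therefore stays in $\cK$ forever with positive
probability. On this event it never reaches $\zero$, so it is transient.
\end{IEEEproof}

An irreducible transient chain visits each finite set finitely often. Hence
$\|\q(n)\|\to\infty$ almost surely. By Fatou's lemma, $\E f(\q(n))\to\infty$
for every $f$ with compact sublevel sets. It remains to construct weights that
satisfy 1), 2) and the hypotheses of Lemma~\ref{lem:free}. We abbreviate
$s(\x(n))$ to $s_n$.

\medskip
\emph{Case (a).} For a constant $\omega>0$ chosen below, let
\[
\mu_i(\q)=\min\Big(q_i,\frac s6\Big)
\exp\cos\Big(\omega\log s-\frac{2\pi i}3\Big).
\]
We have $\|\bmu\|/s\ge1/(6e)$ and $\mu_i\le eq_i$, which gives 2). A bounded
displacement changes $\bmu/s$, and hence $\nmu$, by $O(1/s)$. This gives 1) in
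the stated stronger form.

Of the three cosines, one is at least $1/2$ and one is at most $-1/2$. On
$\cK$ all three minima equal $s/6$, so
\[
2\|\bmu\|\le2(2+e^{-1})\max_i\mu_i<5\max_i\mu_i .
\]
On $\cK$ the policy thus chooses $5\ee_i$ for a user $i$ whose cosine is
largest. Extend this rule to all $\x$ with $s\ge1$, and put
$\tilde\rr=5\ee_1$ for $s\le0$. Then $s_n$ is a random walk with mean step
$v$. Almost surely $s_n/n\to v$, and so
\[
\omega\log s_n-\omega\log(vn)\to0 .
\]

Fix $0<\varphi<2\pi/3$. User $i$ is served in every sufficiently late slot $n$
for which $\omega\log(vn)$ lies within $\varphi/2$ of $2\pi i/3$ modulo
$2\pi$. These $n$ are the integers in the intervals
$[b\Lambda^j,b\Lambda^je^{\varphi/\omega}]$, $j\in\Z$, where
$\Lambda=e^{2\pi/\omega}$ and $b>0$ is a constant. Summing a geometric series
shows that they have lower density $(e^{\varphi/\omega}-1)/(\Lambda-1)$.
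Letting $\varphi\uparrow2\pi/3$, each user is served with lower density at
least
\[
p_\omega=\frac{\Lambda^{1/3}-1}{\Lambda-1},
\]
and hence with upper density at most $1-2p_\omega$. Therefore
\[
\liminf_n x_i(n)/n\ge\rho-5(1-2p_\omega).
\]
As $\omega\to\infty$ we have $p_\omega\to1/3$, and the right side tends to
$v/3$. Choose $\omega$ so that it exceeds $v/6$. Then $\x(n)\in\cK$ for all
large $n$, as required.

\medskip
\emph{Case (b).} We modulate the MWM weights so that the users are favored in
turn. During a changeover the policy may choose $c\one$, and the backlog then
drifts downward. We let the changeovers lengthen so slowly that bursts of
arrivals carry the backlog across them at a negligible cost in time.

\emph{The weights.} For $k\ge1$ let $L_k=\sqrt{\log(k+1)}$. Call
$(k^2,k^2+L_k)$ the $k$-th \emph{ramp} and $[k^2+L_k,(k+1)^2]$ the $k$-th
\emph{plateau}. Plateau $0$ is $(-\infty,1]$. Let $P_i$ be the union of the
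plateaus with $k\equiv i\pmod M$. Let $w_i$ be the continuous function that
equals $2MK$ on $P_i$, equals $1$ on the other plateaus, and is linear on each
ramp. Set
\[
\mu_i(\q)=w_i(s)\,q_i .
\]
Then $\|\bmu\|\ge s$ and $\bar\mu_i\le2MKq_i/s$, which gives 2). Since
$L_k\to\infty$, the slope of $w_i$ tends to zero. A bounded displacement
therefore changes $\bmu/s$ by $o(1)$, which gives 1).

If $\q\in\cK$ and $s\in P_i$, then $\mu_i\ge Ks$ and
$\sum_{j\ne i}\mu_j\le s$. So $K\mu_i$ exceeds both $(K-1)\|\bmu\|$ and
$K\mu_j$ for $j\ne i$, and $\rr(\q)=K\ee_i$. We may thus put
$\tilde\rr(\x)=K\ee_i$ whenever $s(\x)\in P_i$. When $s(\x)$ is on a ramp, put
$\tilde\rr=\rr$ in $\cK$ and $\tilde\rr=K\ee_1$ outside $\cK$.

\emph{The time spent near ramps.} Expectations of increments below are
conditional on the current state. The step $\xi=s_{n+1}-s_n$ satisfies
$|\xi|\le J:=M(K+1)$. In every state, the arrival $\av=(K+1)\one$ gives
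$\xi\ge1$. On a plateau, $\xi=\|\av\|-K$ has mean $v>0$. Hence there are a
large $\lambda>0$ and a small $\kappa>0$ such that
\begin{equation}\label{eq:mgf}
\begin{aligned}
\E e^{\lambda\xi}&\ge1+\lambda&&\text{in every state},\\
\E e^{-\kappa\xi}&\le1&&\text{on plateaus}.
\end{aligned}
\end{equation}
Enlarge the $k$-th ramp to the intervals
\[
Z_k=[k^2-J,\,k^2+L_k+J],\qquad Y_k=[y_k,\,y_k+\ell_k],
\]
where $y_k=k^2-2J$ and $\ell_k=L_k+4J$. Let $N_k$ be the total number of slots
with $s_n\in Z_k$. We bound $\E N_k$ by means of a scale function, as is
customary for birth--death chains.

Let $U:\R\to\R$ be continuous, with slope $\lambda$ on $\bigcup_jY_j$ and
slope $-\kappa$ elsewhere. Define
\begin{align*}
\psi_k(y)&=e^{U(y)-U(y_k)}\,\I\{y\ge y_k\},\\
\Psi_k(s)&=\int_{-\infty}^s\psi_k(y)\,dy .
\end{align*}
If $\gamma\ne0$ and $\psi_k(y)e^{-\gamma y}$ is nondecreasing on $[s-J,s+J]$,
then for $\xi$ of either sign
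\begin{equation}\label{eq:scale}
\Psi_k(s+\xi)-\Psi_k(s)\ge\psi_k(s)\,\frac{e^{\gamma\xi}-1}{\gamma}.
\end{equation}
For $s\in\bigcup_jZ_j$ we can take $\gamma=\lambda$. By \eqref{eq:mgf}, the
mean increment of $\Psi_k$ is then at least $\psi_k(s)$. This is nonnegative,
and at least $1$ on $Z_k$. Every other $s$ lies on a plateau. There we take
$\gamma=-\kappa$, which is always allowed, and the mean increment is
nonnegative. Summing over all slots gives
\[
\E N_k\le\Psi_k(\infty).
\]

For all large $j$ we have
$(\lambda+\kappa)\ell_j\le\frac\kappa2(y_j-y_{j-1})$. So for large $k$ and
$y\ge y_k$,
\begin{align*}
U(y)-U(y_k)
&\le-\kappa(y-y_k)+(\lambda+\kappa)\sum_{j\ge k:\,y_j\le y}\ell_j\\
&\le-\tfrac\kappa2(y-y_k)+(\lambda+\kappa)\ell_k .
\end{align*}
In particular $e^U$ is integrable at $+\infty$, so every $\Psi_k(\infty)$ is
finite. For large $k$, since $\ell_k=O(\sqrt{\log k})$,
\[
\E N_k\le\frac2\kappa\,e^{(\lambda+\kappa)\ell_k}=O(\sqrt k).
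\]
Thus $\sum_kN_k/k^2<\infty$ almost surely, and Kronecker's lemma gives
$\sum_{k\le m}N_k=o(m^2)$. Before time $n$ only the $Z_k$ with $k^2\le Jn$ can
be visited. Almost surely, therefore, only $o(n)$ of the first $n$ slots are
spent in $\bigcup_kZ_k$.

\emph{The growth of each queue.} Let $G_i(s)=\int_0^s\I\{y\in P_i\}\,dy$. The
$k$-th plateau has length $2k+o(k)$, so $G_i(s)/s\to1/M$ as $s\to\infty$. If
$s_n\notin\bigcup_kZ_k$, then $[s_n-J,s_n+J]$ lies in a single plateau, say
within $P_j$. The mean increments of $x_i(n)$ and $G_i(s_n)$ are then
$\rho-K\,\I\{i=j\}$ and $v\,\I\{i=j\}$. Hence the processes
\[
s_n\qquad\text{and}\qquad x_i(n)+\frac Kv\,G_i(s_n)
\]
have mean increments $v$ and $\rho$, respectively, in all but $o(n)$ of the
first $n$ slots. Their increments are bounded. By the strong law for
martingales with bounded increments, almost surely $s_n/n\to v$ and
\[
\frac{x_i(n)}n\to\rho-\frac Kv\cdot\frac vM=\frac vM .
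\]
So $x_i(n)\to\infty$ and $x_i(n)/s_n\to1/M$ for every $i$. Thus $\x(n)\in\cK$
for all large $n$, and Lemma~\ref{lem:free} completes the proof.
\hfill$\blacksquare$

\end{document}
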